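# Sparse Gradient Projection onto the ℓ₁-Ball Is P-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far parallelism can speed up a sequence of $T$ gradient projections onto the unit ℓ₁-ball when all updates are given in advance and each changes one coordinate. We prove two lower bounds. First, deciding the sign of one final weight is P-complete. Moreover, an exact algorithm whose depth grows as $T^{1-c}$, with polynomial dependence on the dimension and polynomial work, would give a similar speedup for iterating any Boolean circuit. Second, unless all of P can be solved in polylogarithmic space, no NC algorithm approximates the final vector within any fixed ℓ₁ error below 1. This threshold is sharp, since the zero vector has error at most 1. The second bound holds even for online hinge-loss learning with step sizes $1/\sqrt t$, and it also excludes Euclidean error $1/3$. In contrast, for the ℓ₂-ball we give an NC algorithm for every fixed Euclidean error.

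## 1. Introduction

A common way to learn a sparse predictor is to alternate gradient steps with Euclidean projections onto an ℓ₁-ball. Duchi et al. (2008) showed that a step with $k$ non-zero entries in dimension $n$ can be processed in $O(k\log n)$ operations. This made ℓ₁ projections nearly as cheap as ℓ₂ projections and the exponentiated gradient (EG) update of Kivinen and Warmuth (1997). Later work, such as that of Condat (2016), has made individual projections faster still. A much larger gain would have to come from processing many steps at once.

In this paper we ask whether that is possible in the most favorable setting, where the losses are linear and the whole update sequence is known beforehand. For EG it is, because the final vector is a simple function of the sum of the updates. Other recursions can also be parallelized. Jambulapati et al. (2024) evaluate linear recursions with rank-one updates in polylogarithmic depth, and Araújo et al. (2026) apply parallel-in-time methods to gradient and proximal iterations. Gonzalez et al. (2025) show that parallel Newton methods converge quickly on suitably stable recursions and are badly conditioned on chaotic ones. Projection never increases Euclidean distances, and on the ℓ₁-ball the coordinates interact through only one scalar per step. One might therefore expect a fast parallel algorithm here too.

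We show that this recursion can carry out arbitrary computations. We first prove that single-coordinate updates can make the ball perform the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954) on linear inequalities of our choice. This gives P-completeness of the exact problem, by a reduction whose length is linear in the depth of the simulated circuit (Theorem 1).

That reduction leaves its answer in an exponentially small weight, so it says nothing about the accuracy needed in learning. Our main result removes this weakness (Theorem 2). Using a reduction of quasi-polynomial size, we steer the iterate to one of two points whose ℓ₁ distance is almost the diameter of the ball. Consequently, unless P is contained in polylogarithmic space, no NC algorithm improves by a constant on the worst-case error of answering zero. Finally, we show that the ℓ₂-ball admits approximation to any fixed accuracy in NC (Theorem 3). Under the same assumption, the near-parity of ℓ₁ and ℓ₂ projections therefore fails in parallel.

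The closest lower bounds that we know concern linear programming, which is P-hard to solve (Dobkin et al., 1979) or approximate (Serna, 1991). Kalai et al. (2016) used probabilistic proof systems to obtain space lower bounds, under a complexity assumption, for approximate linear programming over a fixed polytope. In those results the polytope is designed to make optimization difficult. Over the ℓ₁-ball, both linear optimization and a single projection are in NC, and the difficulty comes only from the order of the updates. One of our ingredients, Lemma 3, recasts known interactive proofs, which we credit there.

Our lower bounds concern reproducing the iterate on worst-case sequences. They do not preclude finding a different predictor with small loss. They also use weights of both signs, and so do not cover the simplex.

## 2. Notation and Problem Setting

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $[x]_+=\max\{x,0\}$. We write $\mathbf e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. Let $B=\{\mathbf w\in\mathbb R^n:\|\mathbf w\|_1\le1\}$, and let $\Pi$ be Euclidean projection onto $B$. Given $\mathbf g^{(1)},\dots,\mathbf g^{(T)}$, we wish to compute the last element of the sequence

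$$\mathbf w^{(0)}=\mathbf 0,\qquad \mathbf w^{(t)}=\Pi\big(\mathbf w^{(t-1)}+\mathbf g^{(t)}\big).\tag{1}$$

Updates are rational unless stated otherwise. An update is *1-sparse* if it is a multiple of some $\mathbf e_i$.

We use the following description of $\Pi$ (Duchi et al., 2008). If $\|\mathbf x\|_1\ge1$, then

$$\Pi(\mathbf x)_i=\operatorname{sign}(x_i)\,[\,|x_i|-\theta\,]_+,\tag{2}$$

where $\theta\ge0$ is the unique value for which the result has ℓ₁ norm 1. Computing $\theta$ involves a single division, by an integer that is at most $n$. Hence the iterates have polynomial bit length, and Eq. (1) can be evaluated in polynomial time.

NC denotes computation by logspace-uniform circuits of polynomial size and polylogarithmic depth. It is contained in polyL, the class of problems solvable in polylogarithmic space. It is generally conjectured that $\mathrm P\not\subseteq\mathrm{polyL}$.

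A *layered circuit* of width $m$ and depth $S$ has layers $0,\dots,S$, each with $m$ nodes. Layer 0 holds given bits. Every other node is the NOR of two nodes, possibly equal, of the preceding layer. One node of layer $S$ is the output. Evaluating such circuits is P-complete under logspace reductions (see Greenlaw et al., 1995).

Throughout, $\delta\in(0,1]$ is a power of two.

## 3. Projection onto Half-Spaces

Every vector $\mathbf s\in\{\pm1\}^n$ is normal to a facet of $B$. Suppose that the iterate is the sum of a known offset and an unknown vector $\mathbf x$. By changing the offset, we can press $\mathbf x$ against any facet we like. This is easy when $\mathbf x$ is tiny, but we will also need $\mathbf x$ to range along a long segment.

Fix $\mathbf v\ge\mathbf 0$ with $\|\mathbf v\|_1\le2-2\delta$. Set $\xi=\delta/(20n)$ and define the *tube*

$$\mathcal U=\{\lambda\mathbf v+\mathbf r:\ 0\le\lambda\le1,\ \|\mathbf r\|_1\le\xi\}.$$

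For a sign vector $\mathbf s$, let the offset $\mathbf q(\mathbf s)$ have $i$th entry $0$ if $s_i=1$ and $-v_i$ if $s_i=-1$. The updates are listed in Fig. 1.

> INPUT: $\mathbf v$, $\delta$, a point $\mathbf x^{(0)}$, and pairs $(\mathbf s_\tau,b_\tau)$ for $\tau=1,\dots,M$
>
> Add $\mathbf q(\mathbf s_1)+\mathbf x^{(0)}$.
>
> FOR $\tau=1,\dots,M$, with $\kappa=(1-b_\tau-\mathbf s_\tau\cdot\mathbf q(\mathbf s_\tau))/n$:
> 1. Add $\kappa\mathbf s_\tau$.
> 2. Add $-\kappa\mathbf s_\tau$.
> 3. If $\tau<M$, add $\mathbf q(\mathbf s_{\tau+1})-\mathbf q(\mathbf s_\tau)$ in $4/\delta$ equal pieces.

*Figure 1. Simulating half-space projections. Each vector or piece is added one coordinate at a time, and $\Pi$ is applied after every coordinate.*

**Lemma 1.** *Let $\mathbf s_\tau\in\{\pm1\}^n$ and $b_\tau$ satisfy $|b_\tau|\le\xi$ and $|\mathbf s_\tau\cdot\mathbf v|\le\xi$. Let $\mathbf x^{(\tau)}$ be the projection of $\mathbf x^{(\tau-1)}$ onto $\{\mathbf x:\mathbf s_\tau\cdot\mathbf x\le b_\tau\}$, and suppose that $\mathbf x^{(0)},\dots,\mathbf x^{(M)}\in\mathcal U$. Then Fig. 1 makes $O(Mn/\delta)$ 1-sparse updates, each of magnitude at most 2, which lead from $\mathbf 0$ to $\mathbf q(\mathbf s_M)+\mathbf x^{(M)}$.*

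*Proof.* Fix a round and write $\mathbf s$, $b$ and $\mathbf q$ for its data. We have

$$\mathbf s\cdot\mathbf q=\tfrac12(\|\mathbf v\|_1-\mathbf s\cdot\mathbf v)\le1-\delta+\xi/2,$$

and therefore $\kappa\ge\delta/(2n)=10\xi$. For $\lambda\in[0,1]$, every product $s_i(q_i+\lambda v_i)$ is non-negative. Two facts follow for all $\mathbf x\in\mathcal U$. First,

$$\|\mathbf q+\mathbf x\|_1\le\mathbf s\cdot\mathbf q+2\xi\le1-\delta/2.\tag{3}$$

Second, since $\kappa>\xi$, the vector $\mathbf q+\kappa\mathbf s+\mathbf x$ has sign pattern $\mathbf s$, so

$$\|\mathbf q+\kappa\mathbf s+\mathbf x\|_1=\mathbf s\cdot(\mathbf q+\kappa\mathbf s+\mathbf x)=1-b+\mathbf s\cdot\mathbf x.\tag{4}$$

We show by induction that round $\tau$ starts at $\mathbf q+\mathbf x^{(\tau-1)}$. For $\tau=1$ this holds because the initial additions stay in $B$, by Eq. (3).

While at most $n-1$ coordinates of $\kappa\mathbf s$ are present, the ℓ₁ norm is at most

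$$\mathbf s\cdot\mathbf q+2\xi+(n-1)\kappa=1-b+2\xi-\kappa<1.$$

Thus only the last update of step 1 can leave $B$. It produces $\mathbf q+\kappa\mathbf s+\mathbf x^{(\tau-1)}$. The projection of this point onto the half-space $\{\mathbf w:\mathbf s\cdot\mathbf w\le1\}$, which contains $B$, is $\mathbf q+\kappa\mathbf s+\mathbf x^{(\tau)}$. By Eq. (4) the latter point lies in $B$, so it is also the projection onto $B$. Step 2 then stays in $B$ and ends at $\mathbf q+\mathbf x^{(\tau)}$.

By Eq. (3), step 3 follows a segment whose points have ℓ₁ norm at most $1-\delta/2$. Each piece has ℓ₁ norm at most $\delta/2$, so this step also stays in $B$. This completes the induction. Finally, each update either joins two points of $B$ or has magnitude $\kappa\le2$. □

## 4. Simulating the Relaxation Method

We next allow zero coefficients. A *program* in dimension $d$ consists of a starting point $\mathbf y^{(0)}$ and rows $(\mathbf a_\tau,b_\tau)$, $\tau=1,\dots,M$, with $\mathbf a_\tau\in\{0,\pm1\}^d$. It generates the points

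$$\mathbf y^{(\tau)}=\mathbf y^{(\tau-1)}-\frac1d\,[\mathbf a_\tau\cdot\mathbf y^{(\tau-1)}-b_\tau]_+\,\mathbf a_\tau.\tag{5}$$

We call $[\mathbf a_\tau\cdot\mathbf y^{(\tau-1)}-b_\tau]_+$ the *excess* of step $\tau$.

**Lemma 2.** *Let $d$ be a power of two and let $\zeta=\delta/(80d)$. Let $\mathbf v\in\mathbb R^d$ be non-negative with $\|\mathbf v\|_1\le2-2\delta$. Suppose that every $|b_\tau|$, every $|\mathbf a_\tau\cdot\mathbf v|$ and every excess is at most $\zeta$. Suppose also that every $\mathbf y^{(\tau)}$ is within ℓ₁ distance $\zeta$ of the segment $[\mathbf 0,\mathbf v]$. Then $O(Md^2/\delta)$ 1-sparse updates in dimension $n=2d$, each of magnitude at most 2, lead to*

$$\mathbf w^{(T)}=\tfrac12\big(\mathbf y^{(M)},\ \mathbf y^{(M)}-\mathbf v\big).$$

*Proof.* Represent $\mathbf y$ by $\hat{\mathbf y}=\frac12(\mathbf y,\mathbf y)$, which has the same ℓ₁ norm. Consider a row $(\mathbf a,b)$ that takes $\mathbf y$ to $\mathbf y'$. Put $c_i=1-|a_i|$ and $\mathbf s=(\mathbf a+\mathbf c,\mathbf a-\mathbf c)$. Then $\mathbf s$ is a sign vector and $\mathbf s\cdot\hat{\mathbf y}=\mathbf a\cdot\mathbf y$. Projecting $\hat{\mathbf y}$ onto $\{\mathbf x:\mathbf s\cdot\mathbf x\le b\}$ gives

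$$\hat{\mathbf y}-\theta\mathbf s=\hat{\mathbf y}'-\theta(\mathbf c,-\mathbf c),\qquad\theta=[\mathbf a\cdot\mathbf y-b]_+/n.$$

To remove the last term, let $\mathbf h$ run through the rows of the $d\times d$ Sylvester–Hadamard matrix. For each row, project in turn onto the two half-spaces $\pm(\mathbf h,-\mathbf h)\cdot\mathbf x\le0$. Order these projections so that the last normal is $(\mathbf 1,-\mathbf 1)$.

The vectors $(\mathbf h,-\mathbf h)$ form an orthogonal basis of the orthogonal complement of $\{\hat{\mathbf y}:\mathbf y\in\mathbb R^d\}$. These $2d$ projections therefore leave exactly $\hat{\mathbf y}'$. They never increase the Euclidean norm of the unwanted term, so its ℓ₁ norm is always at most $n\theta\le\zeta$.

Since $2\zeta=\xi$, all these points lie in the tube around $[\mathbf 0,\hat{\mathbf v}]$. Each normal has inner product $\mathbf a\cdot\mathbf v$ or $0$ with $\hat{\mathbf v}$. Lemma 1 therefore applies, with final offset $\frac12(\mathbf 0,-\mathbf v)$. □

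Writing down these updates does not require running the program. For the dyadic data used below, they can be generated in space logarithmic in the lengths of the input and output.

## 5. Hardness of Exact Projection

**Theorem 1.** *A layered circuit of width $m$ and depth $S\ge1$ can be transformed in logarithmic space into $T=O(Sm^5)$ 1-sparse updates in dimension $O(m)$, such that $w^{(T)}_1>0$ if and only if the output is true. In particular, deciding whether $w_1^{(T)}>0$ is P-complete.*

*Proof.* Let $d$ be the least power of two with $d\ge16m$, and set $\beta_\ell=(2d)^{-\ell}/(128d^2)$. We use two banks of $m$ coordinates, which hold the layers alternately. The remaining coordinates stay zero. After layer $\ell$ is computed, the following invariant holds:

- All coordinates are non-negative.
- True nodes of layer $\ell$ have values in $[\beta_\ell,3\beta_\ell]$, and false nodes have values at most $\beta_\ell/8$.
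- The values in the other bank are at most $8d\beta_\ell$.

We start with $\beta_0$ on the true inputs and zero elsewhere.

To compute layer $\ell+1$, first apply the row $(\mathbf e_j,0)$ a total of $d^2$ times for each $j$ in the other bank. This multiplies $y_j$ by $(1-1/d)^{d^2}\le2^{-d}$. Since $d\ge16$, we now have $y_j\le2^{-d}\cdot16d^2\beta_{\ell+1}\le\beta_{\ell+1}/8$.

Next, for each node $j$ of layer $\ell+1$, with input set $I_j$, apply once the row that expresses

$$y_j+\sum_{i\in I_j}y_i\ge\beta_\ell.$$

Each of these $m$ rows raises its coordinates by at most $\beta_\ell/d$. Hence false inputs stay at most $3\beta_\ell/16$, and all inputs stay at most $4\beta_\ell=8d\beta_{\ell+1}$.

If $j$ has a true input, the inequality already holds and $y_j$ does not change. Otherwise its left side is at most $3\beta_\ell/8+\beta_{\ell+1}/8\le\beta_\ell/2$, and $y_j$ rises by an amount in $[\beta_{\ell+1},2\beta_{\ell+1}]$. This restores the invariant.

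The program has $O(Sm^3)$ rows. No coordinate or excess ever exceeds $4\beta_0$, so $\|\mathbf y\|_1\le d\beta_0/2\le1/(80d)$. Lemma 2 thus applies with $\mathbf v=\mathbf 0$ and $\delta=1$. Number the coordinates so that the output is first. Its weight is at least $\beta_S/2$ if the output is true, and at most $\beta_S/16$ otherwise. A last update of $-(\beta_S/4)\mathbf e_1$ stays in $B$ and gives the required sign. □

Let $L$ be the input length. Performing the steps one after another, each in NC, takes depth $T(\log L)^{O(1)}$. Suppose that polynomial size and depth $T^{1-c}(n\log L)^{O(1)}$ sufficed for some $c\in(0,1)$. By Theorem 1, every layered circuit could then be evaluated in polynomial size and depth $S^{1-c}(m\log S)^{O(1)}$. This would give a polynomial speedup for long iterations of any efficiently computable function. The existence of functions with no such speedup is a standard cryptographic assumption (Boneh et al., 2018). Under that assumption, the exponent of $T$ in the sequential algorithm is optimal.

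## 6. Hardness of Approximate Projection

Projections cannot enlarge the difference between two states, so the tiny signal of Sec. 5 cannot be amplified afterwards. We instead make the iterate drift slowly along a long segment when the circuit is false, and keep it almost still when the circuit is true.

The first step is to express the circuit by inequalities that are either feasible or noticeably violated. The next lemma uses the sum-check protocol of Lund et al. (1992), in the layer-by-layer form of Goldwasser et al. (2015). Small-space public-coin protocols for P go back to Fortnow and Lund (1993). For the connection between such games and linear programs, see Condon (1989). We give a proof because we need a particular form of the inequalities.

**Lemma 3.** *From a layered circuit of size $Z$ one can construct, in space $O(\log^2Z)$, a number $\gamma\in[2^{-O(\log^2Z)},1/2]$ and a homogeneous system of linear inequalities in variables $(\mathbf f,u)$. The system has coefficients in $\{0,\pm1\}$ and includes $0\le f_j\le u$ for all $j$. If the output is true, the system has a solution with $u=1$. If the output is false, every point with $u=1$ violates some inequality by at least $\gamma$.*

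*Proof.* Pad the width to $2^k$ with $k\ge2$. Put $H=S(2k+1)$, and let $\mathbb F$ be a field of prime order $p\in[2Hk,4Hk]$.

Let $P_\ell:\mathbb F^k\to\mathbb F$ be the multilinear extension of the values of layer $\ell$. Let $W_\ell(\alpha,\alpha',\alpha'')$ be the multilinear extension of the predicate stating that node $\alpha$ of layer $\ell$ has first input $\alpha'$ and second input $\alpha''$. For $\ell\ge1$, $0\le j\le2k$ and $\omega\in\mathbb F^j$, define

$$G_{\ell,j}(\alpha,\omega)=\sum_{(\alpha',\alpha'')\in\{\omega\}\times\{0,1\}^{2k-j}}W_\ell(\alpha,\alpha',\alpha'')\,(1-P_{\ell-1}(\alpha'))\,(1-P_{\ell-1}(\alpha'')).$$

Then $G_{\ell,0}=P_\ell$, since both are multilinear and they agree on $\{0,1\}^k$. Set $G_{0,0}=P_0$.

A *claim* is a statement "$G_{\ell,j}(\alpha,\omega)=c$". Its height is $\ell(2k+1)-j$. The *root* is the claim, of height $H$, that $P_S$ equals 1 at the output node. A claim of positive height has a set of *moves*, and each move has one child claim for every $t\in\mathbb F$:

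- If $j<2k$, a move is a polynomial $\psi$ of degree at most 2 with $\psi(0)+\psi(1)=c$. Its children are "$G_{\ell,j+1}(\alpha,(\omega,t))=\psi(t)$".
- If $j=2k$ and $\omega=(\alpha',\alpha'')$, a move is a polynomial $\psi$ of degree at most $k$ with $W_\ell(\alpha,\alpha',\alpha'')(1-\psi(0))(1-\psi(1))=c$. Its children are "$P_{\ell-1}(\alpha'+t(\alpha''-\alpha'))=\psi(t)$".

In both cases the children have height one less than the claim. Their left side is a polynomial $\psi^*(t)$ of the permitted degree, and $\psi^*$ is a move exactly when the claim is true. Thus a true claim has a move whose children are all true, while every move of a false claim has at most $k$ true children.

Regard each triple (claim, move, $t$) as an edge from the claim to the child, and give it a variable $f_j$. The inflow and outflow of a claim are the sums over its incoming and outgoing edges, except that the inflow of the root is $u$. Besides $0\le f_j\le u$, we impose three conditions, writing each equation as two inequalities:

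1. Any two edges of the same move have equal values.
2. Outflow equals inflow at every claim of positive height.
3. Inflow is at most zero at every false claim of height zero.

Claims and edges are described by a height and $O(k)$ field elements. The polynomials $W_\ell$ and $P_0$ can be evaluated by summing over the nodes of one layer. The system can therefore be generated in space $O(\log^2Z)$, and the total number $E$ of claims and edges is $2^{O(\log^2Z)}$.

If the root is true, send one unit of flow from it, always splitting the flow equally among the edges of $\psi^*$. This gives a solution with $u=1$.

Now suppose that the root is false, that $u=1$, and that all violations are at most $V$. Consider a move of a false claim, and let $\bar f\ge-V$ be the mean of its $p$ edge values. Each value is at least $\bar f-V$, so the edges to false children carry at least $(p-k)\bar f-2pV$ in total. Let $\Phi_i$ be the total inflow of the false claims of height $i$. Summing over moves, and using that every other edge carries at least $-V$, we get

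$$\Phi_{i-1}\ge(1-k/p)\,\Phi_i-2EV.$$

Since $\Phi_H=1$, this gives $\Phi_0\ge\frac12-2HEV$. On the other hand, condition 3 gives $\Phi_0\le EV$. Hence $V\ge\gamma:=1/(6HE)$. □

We now run this system at a very small scale, and tie $u$ to a large variable through a chain of doublings. The main task is to show that the trajectory stays close to a single segment, as Lemma 2 requires.

**Lemma 4.** *Given a system as in Lemma 3 and $\delta\le1/2$, there are a vector $\mathbf v$ and a program that satisfy the hypotheses of Lemma 2, with $\|\mathbf v\|_1=2-2\delta$ and $\|\mathbf v\|_\infty=1-\delta$. The final point of the program is within ℓ₁ distance $\delta$ of $\mathbf v$ if the circuit is true, and of $\mathbf 0$ if it is false. The length of the program is polynomial in the size of the system, $1/\gamma$ and $1/\delta$. It can be generated in space logarithmic in that length.*

*Proof.* Write $u_0=u$, and add variables $u_1,\dots,u_J$ with the equations

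$$u_i=u_0+\dots+u_{i-1}.$$

Add dummy variables $f_j$, with $0\le f_j\le u_0$, until the dimension $d$ is a power of two. Let $N$ be the larger of $d$ and the number of inequalities. Put $\sigma=(2-2\delta)2^{-J}$, and choose the least $J$ for which

$$13N^3\sigma\le\zeta=\delta/(80d).$$

Since $N$ grows only linearly with $J$, both $N$ and $1/\sigma$ are polynomial in the original size and $1/\delta$.

Let $\mathbf v$ have $\mathbf f=\mathbf 0$, $u_0=\sigma$, and $u_i=2^{i-1}\sigma$ for $i\ge1$. It has the stated norms, and every inequality $\mathbf a\cdot\mathbf y\le0$ of the system satisfies $|\mathbf a\cdot\mathbf v|\le\sigma$. The program starts at $\mathbf v$ and sweeps repeatedly through all the inequalities.

*Basic estimates.* For a point $\mathbf y$, let $V=\max_{\mathbf a}[\mathbf a\cdot\mathbf y]_+$ be its largest violation, and let $\lambda=(u_0+\dots+u_J)/\|\mathbf v\|_1$. The numbers $\Delta_i=u_0+\dots+u_i-2^i\lambda\sigma$ satisfy $\Delta_J=0$ and $|\Delta_i-2\Delta_{i-1}|\le V$. Backward induction gives $|\Delta_i|\le V$ for all $i$. Together with $-V\le f_j\le u_0+V$, this yields

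$$|u_0-\lambda\sigma|\le V,\qquad\|\mathbf y-\lambda\mathbf v\|_\infty\le2V+|\lambda|\sigma.\tag{6}$$

Write a step as $\mathbf y'=\mathbf y-t\mathbf a$, where $t=[\mathbf a\cdot\mathbf y]_+/d$. Since $\|\mathbf a\|^2\le d$, every solution $\mathbf y^*$ of the system satisfies

$$\|\mathbf y'-\mathbf y^*\|^2\le\|\mathbf y-\mathbf y^*\|^2-d\,t^2.\tag{7}$$

Taking $\mathbf y^*=\mathbf 0$ shows that $\|\mathbf y\|$ never increases. In particular, $|\lambda|\le\sqrt N$ along the trajectory.

Suppose that a sweep starts at $\mathbf y$ and has step coefficients $t_1,t_2,\dots$. Its $j$th row satisfies $\mathbf a_j\cdot\mathbf y\le d\sum_{i\le j}t_i$. By the Cauchy–Schwarz inequality, the violation $V$ at the start of the sweep obeys

$$d\sum_it_i^2\ge V^2/N^2.\tag{8}$$

*The trajectory stays near the segment.* Write $\mathbf y=\varphi\mathbf v+\mathbf r$ with $\mathbf r\perp\mathbf v$. Then $|\varphi|\le1$. In a step with $t>0$ we have $\mathbf a\cdot\mathbf r\ge d\,t-\sigma$, and therefore

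$$\|\mathbf r'\|^2\le\|\mathbf r\|^2-d\,t^2+2t\sigma\le\|\mathbf r\|^2-\tfrac12d\,t^2+2\sigma^2.$$

So $\|\mathbf r\|^2$ rises by at most $2N\sigma^2$ during a sweep. If the sweep starts with $V\ge2N^{3/2}\sigma$, then by Eq. (8) there is no net rise. If it starts with a smaller $V$, then Eq. (6) shows that it starts with $\|\mathbf r\|\le\|\mathbf y-\lambda\mathbf v\|\le5N^2\sigma$.

Initially $\mathbf r=\mathbf 0$. By induction, every sweep starts with $\|\mathbf r\|^2\le25N^4\sigma^2+2N\sigma^2$, and hence $\|\mathbf r\|\le6N^2\sigma$ at all times. It follows that every excess is at most $7\sqrt d\,N^2\sigma\le\zeta$, and that every step has Euclidean length at most $7N^2\sigma$.

As long as $\varphi\ge0$, the ℓ₁ distance to $[\mathbf 0,\mathbf v]$ is at most $\|\mathbf r\|_1\le\zeta$. If $\varphi$ ever becomes negative, then at the first such time $|\varphi|\,\|\mathbf v\|\le7N^2\sigma$, and so $\|\mathbf y\|\le13N^2\sigma$. This bound persists, so $\|\mathbf y\|_1\le\zeta$ from then on. All hypotheses of Lemma 2 therefore hold.

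*The circuit is true.* Let $(\mathbf f^*,1)$ solve the original system, and set the dummy variables to zero. Replacing the $\mathbf f$ part of $\mathbf v$ by $\sigma\mathbf f^*$ gives a solution $\mathbf y^*$ with $\|\mathbf v-\mathbf y^*\|\le\sigma\sqrt N$. By Eq. (7), $\|\mathbf y-\mathbf v\|_1\le2N\sigma\le\delta$ at all times.

*The circuit is false.* If $u_0>0$, homogeneity gives $V\ge\gamma u_0$. The inequalities $0\le f_j\le u_0$ give $u_0\ge-2V$. Thus $|u_0|\le V/\gamma$. Now Eq. (6) yields $|\lambda|\sigma\le2V/\gamma$ and

$$\|\mathbf y\|\le2|\lambda|+\sqrt N\,(2V+|\lambda|\sigma)\le\frac{8V}{\gamma\sigma}.$$

By Eqs. (7) and (8), each sweep multiplies $\|\mathbf y\|^2$ by at most $1-(\gamma\sigma/(8N))^2$. After at least $(8N/(\gamma\sigma))^2\ln(4N/\delta^2)$ sweeps, we have $\|\mathbf y\|_1\le\delta$. □

It remains to replace our chosen update magnitudes by a standard step-size schedule. The next lemma allows an update to be split into parts.

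**Lemma 5.** *If $\mathbf w\in B$ and $ab\ge0$, then $\Pi(\Pi(\mathbf w+a\mathbf e_i)+b\mathbf e_i)=\Pi(\mathbf w+(a+b)\mathbf e_i)$.*

*Proof.* By symmetry, assume that $a,b\ge0$. The claim is immediate if $\mathbf w+a\mathbf e_i\in B$. Otherwise $w_i+a>0$, and the first projection has a threshold $\theta>0$. The coordinates other than $i$ then have total magnitude less than 1, so coordinate $i$ is positive after this projection. For the same reason it is positive after the second projection, whose threshold we call $\theta'$. The result is therefore obtained from $\mathbf w+(a+b)\mathbf e_i$ by Eq. (2) with threshold $\theta+\theta'$. It has ℓ₁ norm 1, so it is the projection of that point. □

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. A layered circuit of size $Z$ can be transformed in space $O(\log^2Z)$ into $T=2^{O(\log^2Z)}$ 1-sparse updates such that*

$$\mathbf 1\cdot\mathbf w^{(T)}\ge1-\varepsilon\ \text{ if the output is true},\qquad\mathbf 1\cdot\mathbf w^{(T)}\le-1+\varepsilon\ \text{ if it is false}.$$

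*The updates may be taken to be rational. Alternatively, they may be taken of the form $\mathbf h^{(t)}/\sqrt t$ with $\mathbf h^{(t)}\in\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$.*

*For either form, unless $\mathrm P\subseteq\mathrm{polyL}$, no polylogarithmic-space algorithm approximates $\mathbf w^{(T)}$ within a fixed ℓ₁ error $c<1$, or within Euclidean error $1/3$. In particular, no NC algorithm does.*

*Proof.* Fix $\delta\le\min\{\varepsilon/3,1/200\}$, and apply Lemmas 3, 4 and 2 in turn. We obtain $T_0=2^{O(\log^2Z)}$ rational updates. Their final iterate is within ℓ₁ distance $\delta$ of

$$\mathbf w^+=\tfrac12(\mathbf v,\mathbf 0)\qquad\text{or}\qquad\mathbf w^-=\tfrac12(\mathbf 0,-\mathbf v),$$

according to whether the output is true or false.

For the second form, set $j_0=3nT_0/\delta$. Let the $r$th update be $a\mathbf e_i$, where $|a|\le2$, and put $j=j_0+r$. Among the $2j+1$ times $t\in(j^2,(j+1)^2]$, set $\mathbf h^{(t)}=\operatorname{sign}(a)\mathbf e_i$ at the first $\lfloor|a|j\rfloor$. All unassigned $\mathbf h^{(t)}$ are zero.

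The step sizes used for this update sum to a number in $[\,|a|-3/j,\ |a|\,]$. By Lemma 5, these steps act as a single update of that magnitude. Since $\Pi$ is non-expansive, the final iterate changes by at most $3T_0/j_0$ in Euclidean norm, and hence by at most $\delta$ in ℓ₁ norm. The new length is $(j_0+T_0+1)^2=2^{O(\log^2Z)}$.

In both forms, the final iterate is within ℓ₁ distance $2\delta$ of the appropriate point $\mathbf w^\pm$. Since $\mathbf 1\cdot\mathbf w^\pm=\pm(1-\delta)$, the displayed inequalities follow.

Given an estimate with ℓ₁ error $c<1$, choose $\varepsilon<1-c$. The sign of the sum of its coordinates then reveals the output. For Euclidean error $1/3$, note that

$$\|\mathbf w^+-\mathbf w^-\|\ge(1-\delta)/\sqrt2>2\,(1/3+2\delta),$$

so the nearer of $\mathbf w^+$ and $\mathbf w^-$ reveals the output. Space polylogarithmic in $2^{O(\log^2Z)}$ is polylogarithmic in $Z$. Composing either estimator with the reduction would therefore put P in polyL. □

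The second form is an ordinary learning problem. On $B$, the hinge loss $[1-\mathbf h^{(t)}\cdot\mathbf w]_+$ has subgradient $-\mathbf h^{(t)}$. The sequence is thus a run of online gradient descent (Zinkevich, 2003) on labeled examples with at most one active binary feature. It is hard to predict how the learned classifier labels the example $\mathbf 1$, even though its margin on that example is almost the largest possible.

## 7. Comparison with the ℓ₂-Ball

We conclude by showing that Theorem 2 has no analogue for the Euclidean ball. Its curvature makes the iterate forget the past whenever the projections move it substantially. It therefore suffices to simulate a suffix of the updates, with only a few corrections. We do not know which suffix to use, so the algorithm in Fig. 2 tries all of them.

> INPUT: updates $\mathbf g^{(1)},\dots,\mathbf g^{(T)}$ and $\delta\le1/6$
>
> FOR each $s=0,\dots,T$ in parallel:
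> 1. Start with $\mathbf y=\mathbf 0$ at time $s$.
> 2. Add successive updates until $\|\mathbf y\|>1+2\delta$ or none remain.
> 3. If $\|\mathbf y\|>1+2\delta$, *correct* $\mathbf y$ by dividing it by the power of $1+\delta$ that brings its norm into $(1,1+\delta]$, and return to step 2.
> 4. Abandon the run as soon as it needs more than $27/\delta^2$ corrections.
>
> OUTPUT: the final $\mathbf y$ of the surviving run with the smallest $s$

*Figure 2. Parallel gradient projection onto the ℓ₂-ball.*

**Theorem 3.** *Replace $B$ in Eq. (1) by the unit ℓ₂-ball, and allow arbitrary rational updates given in advance. For every fixed $\varepsilon\in(0,1)$, the vector $\mathbf w^{(T)}$ can be approximated in NC within Euclidean error $\varepsilon$.*

*Proof.* Take $\delta\in(\varepsilon^2/12,\varepsilon^2/6]$. Step 2 can be performed in NC by testing all prefix sums at once. Step 3 can be performed in NC by testing polynomially many exponents. Each run repeats these steps $O(\varepsilon^{-4})$ times, in exact rational arithmetic, so the algorithm is in NC.

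Consider the run from $s$, continued without being abandoned. Write

$$\mathbf w^{(t)}=\mathbf w^{(t-1)}+\mathbf g^{(t)}-\boldsymbol\nu_t,\qquad\mathbf y^{(t)}=\mathbf y^{(t-1)}+\mathbf g^{(t)}-\boldsymbol\mu_t,$$

and let $D_t=\|\mathbf w^{(t)}-\mathbf y^{(t)}\|^2$.

If $\boldsymbol\nu_t\ne\mathbf 0$, it is a positive multiple of the unit vector $\mathbf w^{(t)}$. Since $\|\mathbf y^{(t)}\|^2\le1+5\delta$, we have

$$2\boldsymbol\nu_t\cdot(\mathbf w^{(t)}-\mathbf y^{(t)})\ge\|\boldsymbol\nu_t\|(D_t-5\delta).$$

If $\boldsymbol\mu_t\ne\mathbf 0$, it is a positive multiple of $\mathbf y^{(t)}$ and $\|\mathbf y^{(t)}\|>1$. Thus $\boldsymbol\mu_t\cdot(\mathbf y^{(t)}-\mathbf w^{(t)})\ge0$. Expanding $D_{t-1}$ gives

$$D_{t-1}\ge D_t+\|\boldsymbol\nu_t\|(D_t-5\delta)+\|\boldsymbol\nu_t-\boldsymbol\mu_t\|^2.\tag{9}$$

In particular,

$$[D_t-5\delta]_+\le\frac{[D_{t-1}-5\delta]_+}{1+\|\boldsymbol\nu_t\|}.\tag{10}$$

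Let $s^*$ be the largest $s$ with $\sum_{t>s}\|\boldsymbol\nu_t\|\ge1/\delta$, or $0$ if there is none. Every run starts with $D_s\le1$, and the run from $0$ starts with $D_0=0$. By Eq. (10), every run with $s\le s^*$ ends with $D_T\le6\delta\le\varepsilon^2$. It remains to show that the run from $s^*$ survives.

For this run, Eq. (10) gives $D_{s^*+1}\le1$. By the choice of $s^*$, we also have $\sum_{t>s^*+1}\|\boldsymbol\nu_t\|<1/\delta$. Summing Eq. (9) therefore gives

$$\sum_{t>s^*+1}\|\boldsymbol\nu_t-\boldsymbol\mu_t\|^2\le6.$$

A correction has $\|\boldsymbol\mu_t\|>\delta$, so either $\|\boldsymbol\nu_t\|>\delta/2$ or $\|\boldsymbol\nu_t-\boldsymbol\mu_t\|>\delta/2$. After time $s^*+1$, the first case occurs at most $2/\delta^2$ times and the second at most $24/\delta^2$ times. The run thus needs at most $1+26/\delta^2\le27/\delta^2$ corrections. □
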